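\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\EE}{\mathbf E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\bits}{\{0,1\}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}[1]{\widehat{#1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Sel}{Sel}
\title{Nearly Optimal Statistical-Query Lower Bounds\\
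for Monotone DNF under the Uniform Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We prove that learning $s$-term monotone DNF under the uniform distribution has
statistical-query (SQ) complexity $s^{\Omega(\log s/(\log\log s)^2)}$ whenever
$s$ is at most polynomial in the number $n$ of variables. This matches the
dependence on $s$ in the known upper bound $\poly(n)\,s^{O(\log s)}$, up to a
factor $O((\log\log s)^2)$ in the exponent. The previous lower bound, due to
Foroughmand-Araabi and Goliaei (2026), is superpolynomial with no explicit rate
and is stated for loss $1/100$. Ours holds for weak learning. With
$n^{O(\log\log n)}$ terms, complexity $n^{\Omega(\log n)}$ is needed to exceed
advantage $O(\log n\log\log n/\sqrt n)$, a threshold that is optimal up to the
factor $\log\log n$. The bounds carry over to Valiant's model of evolvability.
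The proof writes the rejection indicator of a rare monotone gate as the
exponential of a low-degree polynomial times a factor with no nonconstant
low-order Fourier coefficients. It then places overlapping gates on a weighted
design that is also an expander.
\end{abstract}

\section{Introduction and main results}\label{sec:intro}

In Valiant's model of \emph{evolvability}~\cite{Val09}, a hypothesis changes by
random mutation, and its only feedback is an estimate of its correlation with an
unknown Boolean target. Feldman~\cite{Fel08} showed that this model is
polynomially equivalent to learning with correlational queries, a special case
of Kearns's \emph{statistical-query} (SQ) model~\cite{Kea98}. An SQ lower bound
is therefore also a lower bound on the cost of evolution.

Under the uniform distribution and at constant accuracy, $n$-term DNF on $n$
variables has SQ complexity $n^{\Theta(\log n)}$~\cite{Ver90,BFJ94}. The lower
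bound comes from parities and does not apply to monotone formulas, for which
better algorithms are known. Servedio~\cite{Ser04} learned monotone DNF with
$2^{O(\sqrt{\log n})}$ terms in polynomial time. Feldman's
refinement~\cite{Fel12} learns $s$ terms to any constant accuracy in time
$\poly(n)\,s^{O(\log s)}$. Both algorithms use the target only through estimates
of Fourier coefficients, so both work in the SQ model.

Feldman, Lee, and Servedio~\cite{FLS11} proved superpolynomial SQ lower bounds
for monotone formulas of depths $3$ and $4$. Dachman-Soled et
al.~\cite{DFT15} proved SQ lower bounds for \emph{agnostic} learning of monotone
DNF. The noiseless depth-$2$ case was settled qualitatively by
Foroughmand-Araabi and Goliaei~\cite{FG26}, whose work is the closest to ours.
They showed that loss $1/100$ requires complexity $n^{\omega(1)}$ along a
sequence of instances with $s=n^{o(1)}$. Their construction matches a fixed
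number of moments, and the sequence is obtained by diagonalization, so it gives
no rate of growth for the exponent.

In this work, we determine the exponent up to a factor $O((\log\log s)^2)$, and
we show that hardness persists at loss very close to $1/2$. We build on the
rare-gate method of~\cite{FG26}; Section~\ref{sec:overview} describes what we
take from it. The proof does not assume any result of that paper.

\subsection{Quasipolynomial statistical-query lower bounds}

All norms and inner products on the cube refer to the uniform distribution, and
$\log$ has base $2$. An $s$-term \emph{monotone DNF} $F:\bits^n\to\bits$ is an OR
of at most $s$ ANDs of unnegated variables. We identify it with the signed target
$f=2F-1$. A \emph{statistical query} is a function
$\psi:\bits^n\times\{-1,1\}\to[-1,1]$ together with a tolerance $\tau>0$. An
oracle is \emph{legal} if its answer is always within $\tau$ of
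$\E_x\psi(x,f(x))$. The query is \emph{correlational} if $\psi$ is linear in its
second argument.

A learner may be adaptive, randomized and computationally unbounded, and may use
unlabeled samples. It outputs any function $r:\bits^n\to[-1,1]$. The \emph{loss}
of $r$ is $\err(r,f)=(1-\ip rf)/2$, and its \emph{advantage} is
$1/2-\err(r,f)$. A learner has \emph{complexity} at most $K$ if, against every
legal oracle, it makes at most $K$ queries, each of tolerance at least $1/K$.

\begin{theorem}[Main SQ lower bound]\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $s\ge C$
and $n\ge(\log s)^C$ be integers, and put
\begin{equation}\label{eq:NK}
 N=\min\bigl\{n,\lfloor s^{c/\log\log s}\rfloor\bigr\},\qquad
 K=N^{c\log s/\log\log s}.
\end{equation}
There are a distribution $\Pi$ on $s$-term monotone DNFs in $n$ variables and a
legal oracle such that the output $r$ of every learner of complexity at most $K$
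satisfies
\[
 \Prb\left[\err(r,f)\le\frac12-\frac{C\log s}{\sqrt N}\right]\le\frac1K .
\]
The probability is over $f\sim\Pi$ and the learner's randomness.
\end{theorem}

\begin{corollary}\label{cor:regimes}
Consider learners that succeed with probability at least $2/3$ on every $s$-term
monotone DNF in $n$ variables and against every legal oracle.
\begin{enumerate}
\item[(a)] If $s\to\infty$ and $s\le n^{O(1)}$, then any fixed positive
advantage requires complexity $s^{\Omega(\log s/(\log\log s)^2)}$.
\item[(b)] If $2^{\omega(\sqrt{\log n}\,\log\log n)}\le s\le n$, then any fixed
positive advantage requires complexity $n^{\omega(1)}$.
\item[(c)] There are constants $C_1,C_2$ such that, for
$s=\lceil n^{C_1\log\log n}\rceil$, advantage $C_2\log n\log\log n/\sqrt n$
requires complexity $n^{\Omega(\log n)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
In (a) and (b) we eventually have $N=\lfloor s^{c/\log\log s}\rfloor$. Hence
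$\log s/\sqrt N\to0$ and $\log K=\Omega((\log s/\log\log s)^2)$, which in (b) is
$\omega(\log n)$. In (c), take $C_1=2/c$. For large $n$ we then have $N=n$ and
$\log s/\log\log s=\Theta(\log n)$.
\end{proof}

\begin{remark}
Part (a) and the upper bound show that $n$-term monotone DNF has SQ complexity
$n^{(\log n)^{1-o(1)}}$ at constant accuracy. Part (b), with
$s=\lceil2^{(\log n)^{2/3}}\rceil$, implies the main theorem of~\cite{FG26}. It
also shows that Servedio's range $2^{O(\sqrt{\log n})}$ is optimal for SQ
algorithms up to a factor $\log\log n$ in the exponent. The advantage in (c) is
optimal up to a factor $O(\log\log n)$: O'Donnell and Wimmer~\cite{OW13} proved
that every monotone function has correlation $\Omega(\log n/\sqrt n)$ with a
constant, a single variable, or majority.

We do not know whether the factor $(\log\log s)^2$ in (a) can be removed. As
in~\cite{FG26}, the results concern statistical queries, and we prove no
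hardness for arbitrary algorithms that receive labeled examples.
\end{remark}

\subsection{The cost of evolving monotone DNF}

An evolutionary algorithm interacts with $f$ only by evaluating the performance
$\ip rf$ of candidates $r$. In the adversarial-tolerance model, an evaluation
returns any value within a given tolerance of $\ip rf$. In the empirical-sample
model, it returns the average of $r(x)f(x)$ over fresh uniform examples.

\begin{corollary}\label{cor:evolve}
In the setting of Theorem~\ref{thm:main}, suppose that an evolutionary algorithm
either makes at most $K$ adversarial evaluations of tolerance at least $1/K$, or
has $\{-1,1\}$-valued candidates and uses at most $\sqrt K$ examples in total.
Then it ends with performance at least $2C\log s/\sqrt N$ on $f\sim\Pi$ with
probability at most $2/\sqrt K$, against a suitable oracle in the first case.
\end{corollary}
\begin{proof}
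An algorithm of the first kind is a learner of complexity at most $K$. For the
second kind we use a simulation as in~\cite{Fel08}. Each example contributes an
independent sign with mean $\ip rf$. Query this mean with tolerance $1/K$, clip
the answer to $[-1,1]$, and draw a sign with the resulting mean. The true and
simulated signs can be coupled to differ with probability at most $1/(2K)$. The
two executions thus differ with probability at most $1/(2\sqrt K)$, and
Theorem~\ref{thm:main} applies to the simulated one.
\end{proof}

\section{Proof overview}\label{sec:overview}

We use the characters $\chi_S(x)=\prod_{i\in S}(2x_i-1)$ and the coefficients
$\wh\varphi(S)=\ip{\varphi}{\chi_S}$. The part of $\varphi$ of degree at most $t$
is denoted $\varphi^{\le t}$, and $\varphi$ is \emph{$t$-resilient} if
$\varphi^{\le t}=0$. Throughout, $w$ is a sufficiently large even integer,
eventually of order $\log s$, and
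\begin{equation}\label{eq:params}
 m=w^8,\quad B=2^{w/2},\quad L=w^2,\quad
 k=2\lceil10\ln w\rceil,\quad
 t=\left\lfloor\frac{w}{100\log(m+1)}\right\rfloor .
\end{equation}
Thus $k\le14\log w$ and $t\ge w/(1000\log w)$. Asymptotic notation refers to
$w\to\infty$, and all implied constants are absolute.

As in~\cite{FG26}, the target is a randomly permuted disjunction of $B$ monotone
gates, each reading $m$ bits and accepting with probability $\Theta(1/B)$. For
$p=\Theta(1/B)$ we construct a gate $G$ with $2^{O(w)}$ terms such that, outside a
negligible set,
\[
 1-G=e^{-pg}(1+\xi),
\]
where $g$ has degree at most $k$ and $\xi$ is $t$-resilient. The product-contact
condition of~\cite{FG26} corresponds to a linear $g$. Linearity is what makes
gates on disjoint blocks look symmetric, and it is achieved there with
$2^{O(w\log t)}$ terms. Allowing degree $k$ removes this factor $\log t$.

A nonlinear $g$ would reveal disjoint blocks, so our gates overlap. We place them
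on $N$ variables according to a weighted design of strength $k$, which makes the
product of the factors $e^{-pg}$ exactly symmetric. The design is also an
expander, so a product of at most $L$ of the functions $\xi$ has only high-degree
coefficients. A random permutation then hides the target behind a fixed symmetric
function close to zero, up to error $N^{-\Omega(t)}$
(Section~\ref{sec:family}). Combining resilience with expansion is familiar from
local pseudorandom generators~\cite{MST06}, and resilient functions on hidden
coordinates were used for SQ lower bounds in~\cite{DFT15}.

The gate construction takes several ideas from~\cite{FG26}. These are the
products of a short conjunction with a pool of long ones, a Gamma integral with
tail cancellation for choosing a positive mixture of pools, corrections anchored
on small sets, binary selectors for fractional weights, and a topological
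argument for solving the moment equations. To reach $t=\Theta(w/\log w)$ we
implement them differently. We approximate a polynomial uniformly on an interval
with exponentially small error (Section~\ref{sec:mixture}). We sample variables
with replacement, so that the mean of each random formula has an exact closed form
(Section~\ref{sec:templates}). Finally, we parametrize all corrections by one
polynomial, on which the response is close to the identity, and apply Brouwer's
theorem (Section~\ref{sec:calibration}).

The two factors of $\log\log s$ have separate sources. We correct about $m^t$
coefficients individually, which limits $t$ to $O(w/\log w)$. The design uses
$N^{\Theta(k)}$ or more gates, which limits $\log N$ to $O(w/\log w)$.

\section{From a reference function to SQ hardness}\label{sec:reference}

The next lemma is a first-moment form of the usual adversary argument for
statistical queries; compare~\cite[Lemma~3.1]{FG26}.

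\begin{lemma}\label{lem:reference}
Let $\Pi$ be a distribution on targets $f:\bits^n\to\{-1,1\}$, and let
$h:\bits^n\to[-1,1]$ satisfy
\begin{equation}\label{eq:close}
 \E_{f\sim\Pi}|\ip{b}{f-h}|\le\eta\qquad\text{for every }b:\bits^n\to[-1,1].
\end{equation}
There is a legal oracle against which any learner making at most $Q$ queries of
tolerance at least $\tau$ outputs $r$ with $\ip rf>\norm h_1+\tau$ with
probability at most $(Q+1)\eta/\tau$.
\end{lemma}
\begin{proof}
Every query has the form $\psi(x,\ell)=a(x)+\ell\,b(x)$ with $|b|\le1$. Call
$\E a+\ip bh$ its reference answer. The oracle gives this answer when it is legal,
and the exact value $\E a+\ip bf$ otherwise.

Fix the learner's randomness, including its unlabeled samples, and run it on the
reference answers. Stop the run if it is about to violate its budget, and assign
it the output $0$ if it produces none. This defines at most $Q$ query functions
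$b_i$ and an output $r_0$, none of which depends on $f$. By Markov's inequality,
with probability at least $1-(Q+1)\eta/\tau$ all of them have inner product at
most $\tau$ in absolute value with $f-h$. For such an $f$, the real execution
coincides with this run, and $\ip{r_0}{f}\le\ip{r_0}{h}+\tau\le\norm h_1+\tau$.
Now average over the learner's randomness.
\end{proof}

\section{Constructing hard families from overlapping gates}\label{sec:family}

\begin{definition}\label{def:gate}
Let $g:\bits^m\to\R$ and $p>0$. A monotone DNF $G$ on $m$ variables is a
\emph{$(p,g)$-gate} if there is a $t$-resilient function $\xi:\bits^m\to[-1,3p]$
such that
\begin{equation}\label{eq:gate}
 g(x)\ge0\qquad\text{and}\qquad 1-G(x)=e^{-pg(x)}\bigl(1+\xi(x)\bigr)
\end{equation}
for all $x$ outside a set of measure at most $2^{-w^3}$.
\end{definition}

In this section $N$ is any integer with
\begin{equation}\label{eq:range}
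 10^4\log w\le\log N\le\frac{w}{200\log w}.
\end{equation}
By \eqref{eq:params}, this implies
\begin{equation}\label{eq:consequences}
 (mL)^2\le\sqrt N,\qquad N^{7k}\le B\le N^{t/16},\qquad N^t\le2^{w^2}.
\end{equation}
A \emph{row} is a tuple $z\in[N]^m$, with repeated entries allowed. For
$x\in\bits^N$, write $x_z=(x_{z(1)},\ldots,x_{z(m)})$.

\begin{lemma}\label{lem:design}
There are rows $z_1,\ldots,z_B$ and weights $a_1,\ldots,a_B\in[0.9,1.1]$ with the
following properties.
\begin{enumerate}
\item[(i)] If $\phi:[N]^m\to\R$ depends on at most $k$ coordinates, then
$B^{-1}\sum_ja_j\phi(z_j)=\E_z\phi(z)$, where $z$ is uniform on $[N]^m$.
\item[(ii)] If $J\subseteq[B]$ and $|J|\le L$, then the set $U_J$ of all entries
of the rows $z_j$, $j\in J$, has size at least $(m-t/4)|J|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose the rows independently and uniformly. For $|J|=\ell\le L$, expose the
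$m\ell$ entries one at a time. Each repeats an earlier entry with conditional
probability at most $mL/N$. If (ii) fails for $J$, there are at least
$q=\lceil t\ell/4\rceil$ repeats, an event of probability at most
$(mL)^q(mL/N)^q\le N^{-t\ell/8}$. Thus (ii) fails with probability at most
$\sum_{\ell\ge1}(BN^{-t/8})^\ell=o(1)$.

For (i), identify $[N]^m$ with $\mathbb Z_N^m$, and list the characters that
depend on at most $k$ coordinates as $\phi_1=1,\phi_2,\ldots,\phi_d$. Here
$d\le(mN)^k\le N^{2k}$. The matrix
\[
 A_{\alpha\beta}=\frac1B\sum_j\phi_\alpha(z_j)\overline{\phi_\beta(z_j)}
\]
has mean $I$, and each entry has variance at most $1/B$. With probability at least
$3/4$, the Hilbert--Schmidt norm of $A-I$ is therefore at most
$2d/\sqrt B=o(1)$. Fix rows for which this bound and (ii) both hold. The solution
of $Au=e_1$ is within Euclidean distance $4d/\sqrt B$ of $e_1$. Set
$a_j=\sum_\beta u_\beta\overline{\phi_\beta(z_j)}$. Then
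\[
 |a_j-1|\le\frac{4d^{3/2}}{\sqrt B}\le4N^{-k/2},\qquad
 \frac1B\sum_ja_j\phi_\alpha(z_j)=(Au)_\alpha=\E_z\phi_\alpha(z).
\]
By linearity the identity in (i) holds with these complex weights. Since $\phi$
is real, it also holds with their real parts.
\end{proof}

For a permutation $\pi$ of $[N]$, write
$\varphi^\pi(x)=\varphi(x_{\pi(1)},\ldots,x_{\pi(N)})$.

\begin{lemma}\label{lem:family}
Let $g:\bits^m\to\R$ have degree at most $k$ and mean in $[0.9,2.1]$. Suppose that
for every $p\in[1/(4B),1/B]$ there is a $(p,g)$-gate with at most $2^{11w}$ terms.
Then there are a monotone DNF $F$ on $N$ variables with at most $2^{12w}$ terms
and a function $h:\bits^N\to[-1,1]$ such that, for $f=2F-1$, a uniformly random
permutation $\pi$, and every $b:\bits^N\to[-1,1]$,
\begin{equation}\label{eq:family}
 \norm h_1=O\Bigl(\sqrt{m\Var(g)/N}\Bigr),\qquad
 \E_\pi|\ip{b}{f^\pi-h}|\le N^{-t/20}.
\end{equation}
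\end{lemma}
\begin{proof}
Take the rows and weights of Lemma~\ref{lem:design}, and put
\[
 p_j=\frac{a_j\ln2}{B\,\E g}\in\Bigl[\frac1{4B},\frac1B\Bigr].
\]
Let $G_j$ be a $(p_j,g)$-gate with at most $2^{11w}$ terms, and let $\xi^{(j)}$ be
its resilient function. Define
\[
 F(x)=\bigvee_{j=1}^BG_j(x_{z_j}),\qquad
 \Lambda(x)=\sum_{j=1}^Bp_j\,g(x_{z_j}),\qquad
 \xi_j(x)=\xi^{(j)}(x_{z_j}),\qquad
 \xi_J=\prod_{j\in J}\xi_j.
\]
Then $F$ is a monotone DNF with at most $B2^{11w}\le2^{12w}$ terms.

\paragraph{The reference function.}
Let $\mu(x)=N^{-1}\sum_i(2x_i-1)$. For fixed $x$, the function
$z\mapsto\chi_S(x_z)$ depends on $|S|$ coordinates and has mean $\mu(x)^{|S|}$.
Lemma~\ref{lem:design}(i) gives
\[
 \Lambda=\frac{\ln2}{\E g}\sum_{|S|\le k}\wh g(S)\,\mu^{|S|},
\]
so $\Lambda$ is invariant under all permutations. By Cauchy--Schwarz,
$(\Lambda-\ln2)^2\le\Var(g)\bigl((1+\mu^2)^m-1\bigr)$. The moment bound
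$\E\mu^{2i}\le(2i-1)!!\,N^{-i}\le i!\,(2/N)^i$ then yields
\[
 \norm{\Lambda-\ln2}_2^2\le\Var(g)\sum_{i\ge1}(2m/N)^i=O\bigl(m\Var(g)/N\bigr).
\]
Set $H=\min\{1,e^{-\Lambda}\}$ and $h=1-2H$. Since $|H-1/2|\le|\Lambda-\ln2|$,
the first bound in \eqref{eq:family} follows.

\paragraph{Products of resilient factors.}
We claim that, for $1\le|J|\le L$,
\begin{equation}\label{eq:products}
 \wh{\xi_J}(S)=0\ \text{ whenever }|S|\le t|J|/2,\qquad
 \norm{\xi_J}_1\le(6/B)^{|J|}.
\end{equation}
Call a position $(j,i)\in J\times[m]$ \emph{shared} if the entry $z_j(i)$ also
occurs at another position of $J\times[m]$. By Lemma~\ref{lem:design}(ii), at most
$2(m|J|-|U_J|)\le t|J|/2$ positions are shared. The function $\xi_J$ is a linear
combination of products $\prod_{j\in J}\chi_{S_j}(x_{z_j})$ with every $|S_j|>t$.
Each such product is a character in which the variables at unshared positions do
not cancel. Its degree therefore exceeds $t|J|/2$, which proves the first claim.

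For the second, choose $j\in J$ with at most $t/2$ shared positions, and condition
on all variables except those at the unshared positions of row $j$. This fixes
$\xi_{J\setminus\{j\}}$ and at most $t/2$ inputs of $\xi^{(j)}$. The other inputs
of $\xi^{(j)}$ remain independent and uniform, so $\xi_j$ has conditional mean
zero by resilience. Since $\xi_j\le3/B$, the conditional mean of $|\xi_j|$ is at
most $6/B$. Induction on $|J|$ completes the proof of \eqref{eq:products}.

\paragraph{Expanding the rejection indicator.}
Each row has at least $m-t/4$ distinct entries, so the law of $x_{z_j}$ has
density at most $2^{t/4}$ with respect to the uniform law. Hence
\eqref{eq:gate} holds for all $B$ gates outside a set of measure at most
$B2^{t/4}2^{-w^3}\le2^{-w^2}$. Off this set, $\Lambda\ge0$ and
$1-F=H\prod_j(1+\xi_j)$. Grouping the subsets of $[B]$ of size at least $L$ by
their $L$ smallest elements gives
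\[
 \prod_{j=1}^B(1+\xi_j)=\sum_{|J|<L}\xi_J
   +\sum_{|J|=L}\xi_J\prod_{j>\max J}(1+\xi_j).
\]
Every product of distinct factors $1+\xi_j$ lies in $[0,e^3]$. By
\eqref{eq:products}, the last sum has $L^1$ norm at most
$e^36^L/L!\le2^{-w^2}$. As $f-h=-2(1-F-H)$, we obtain
\begin{equation}\label{eq:expansion}
 \Bigl\|f-h+2H\sum_{1\le|J|<L}\xi_J\Bigr\|_1=O(2^{-w^2}).
\end{equation}

\paragraph{Permuting the variables.}
Fix $b$ and put $\varphi=bH$, so that $\norm\varphi_2\le1$. The function
$\xi_J^\pi$ is bounded by $1$ and depends only on the variables in $\pi(U_J)$.
A fixed set $S$ is contained in $\pi(U_J)$ with probability at most
$(mL/N)^{|S|}\le N^{-|S|/2}$. Cauchy--Schwarz, Parseval's identity and
\eqref{eq:products} give
\[
 \E_\pi\ip{\varphi}{\xi_J^\pi}^2
 \le\sum_{|S|>t|J|/2}\wh\varphi(S)^2\,\Prb_\pi[S\subseteq\pi(U_J)]
 \le N^{-t|J|/4}.
\]
Since $H^\pi=H$ and $h^\pi=h$, it follows from \eqref{eq:expansion} and
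\eqref{eq:consequences} that
\[
 \E_\pi|\ip b{f^\pi-h}|
 \le2\sum_{\ell\ge1}B^\ell N^{-t\ell/8}+O(2^{-w^2})
 =O(N^{-t/16}).
\]
This is at most $N^{-t/20}$ for large $w$.
\end{proof}

\section{The polynomial-gate theorem and the main lower bound}\label{sec:main}

The following theorem supplies the hypotheses of Lemma~\ref{lem:family}. Its
proof occupies Sections~\ref{sec:mixture}--\ref{sec:calibration}.

\begin{theorem}[Polynomial-gate theorem]\label{thm:gate}
For every sufficiently large even $w$ there is a function $g:\bits^m\to\R$ with
\begin{equation}\label{eq:g}
 \deg g\le k,\qquad 0.9\le\E g\le2.1,\qquad \Var(g)=O(w^2/m),
\end{equation}
such that for every $p\in[1/(4B),1/B]$ there is a $(p,g)$-gate with at most
$2^{11w}$ terms.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main} assuming Theorem~\ref{thm:gate}]
Take $c=10^{-7}$ and let $C$ be sufficiently large. Let $w$ be the largest even
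integer with $2^{12w}\le s$. Then $\log s/\log\log s\le13w/\log w$, so the integer
$N$ in \eqref{eq:NK} satisfies the upper bound in \eqref{eq:range}. The lower
bound there follows from $s\ge C$ and $n\ge(\log s)^C$. Moreover,
$4c\log s/\log\log s\le t/20$, and hence $N^{-t/20}\le K^{-4}$.

Lemma~\ref{lem:family} gives a target $f$ with at most $s$ terms and a function
$h$ with $\norm h_1=O(w/\sqrt N)$. Regard $f^\pi$ and $h$ as functions of $n$
variables, and let $\Pi$ be the law of $f^\pi$. Averaging a test function over
the $n-N$ unused variables preserves its range $[-1,1]$ and its inner product with
$f^\pi-h$. Thus \eqref{eq:close} holds with $\eta=K^{-4}$.

Apply Lemma~\ref{lem:reference} with $Q=\lfloor K\rfloor$ and $\tau=1/K$. Except
with probability $(K+1)K^{-3}\le1/K$, the output satisfies
\[
 \ip r{f^\pi}\le\norm h_1+\frac1K<\frac{2C\log s}{\sqrt N}.\qedhere
\]
\end{proof}

\section{Constructing a positive mixture with a polynomial profile}\label{sec:mixture}

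Put $W=10w$ and $\mathcal I=[1-w^{-2},1+w^{-2}]$. We will twice use the classical
Chebyshev growth bound: a real polynomial of degree at most $j$ that is bounded by
$1$ on $[-1,1]$ has absolute value at most
\begin{equation}\label{eq:chebyshev}
 \bigl(|\zeta|+\sqrt{\zeta^2-1}\bigr)^j
\end{equation}
at every real $\zeta$ with $|\zeta|\ge1$.

\begin{lemma}\label{lem:mixture}
There are a probability measure $\nu$ on $[0,w^{11}]$ and a real polynomial $P$ of
degree at most $k$ such that the function
\begin{equation}\label{eq:Phi}
 \Phi(\sigma)=\sigma^w\Bigl(1+\int\bigl(1-e^{-\lambda\sigma^W}\bigr)\,d\nu(\lambda)\Bigr)
\end{equation}
satisfies $|\Phi(\sigma)-P(\sigma)|\le2^{-w}$ for all $\sigma\in\mathcal I$.
\end{lemma}
\begin{proof}
For $u\in\R$, define
\[
 \phi(u)=\frac Wk\bigl(e^{u/W}-1\bigr),\qquad
 \rho(u)=e^{-u/10}\bigl(\phi(u)^k-1\bigr).
\]
The function $\rho$ is a linear combination of the exponentials $e^{-(w-j)u/W}$
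with $0\le j\le k<w$. For $\gamma,y>0$, the substitution $\lambda=e^{-u}$ gives
$\int_\R\exp(-ye^{-u})e^{-\gamma u}\,du=\Gamma(\gamma)y^{-\gamma}$. Consequently
\[
 P_0(\sigma)=\sigma^w\int_\R\exp(-\sigma^We^{-u})\,\rho(u)\,du\qquad(\sigma>0)
\]
is a polynomial of degree at most $k$. We show that a multiple of $P_0$ has the
required approximation.

We have $|\phi(u)|\le(|u|/k)e^{|u|/W}$ and $(|u|/k)^k\le e^{|u|/e}$. Since $k$ is
even and $k/W=o(1)$, it follows that $0\le\phi(u)^k\le e^{0.4|u|}$ for all $u$,
and that $\phi(u)^k\le1/2$ for $|u|\le k/2$. Therefore
\begin{equation}\label{eq:rho}
 |\rho(u)|\le e^{|u|/2}\quad(u\in\R),\qquad
 \tfrac12e^{-k/20}\le-\rho(u)\le e^{k/20}\quad(|u|\le k/2).
\end{equation}
Using $\phi(u)\ge u/k$ for $u\ge0$ and $k!\ge(k/e)^k$, we also get
\[
 A:=\int_{-k/2}^\infty\rho(u)\,du\ge\frac{10^{k+1}k!}{k^k}-10e^{k/20}\ge3^k.
\]

Let $\sigma\in\mathcal I$ and $y=\sigma^W\in[1/2,2]$. By \eqref{eq:rho} and
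$e^{k/2}\ge w^{10}$, the range $u<-k/2$ contributes at most
$\int_{w^{10}}^\infty e^{-\lambda/2}\,d\lambda\le2^{-2w}$ in absolute value to the
integral defining $P_0$. Hence
\begin{equation}\label{eq:split}
 \sigma^{-w}P_0(\sigma)
 =A-\int_{-k/2}^\infty\bigl(1-\exp(-ye^{-u})\bigr)\rho(u)\,du+O(2^{-2w}).
\end{equation}
The density $-\rho$ is positive on $[-k/2,k/2]$. It remains to absorb the range
$u>k/2$ into that interval.

Set $a=e^{-k/2}\le w^{-10}$, and let $\mathcal L_j$ be the Legendre polynomials,
moved affinely from $[-1,1]$ to $[a,1]$. The kernel
\[
 \mathcal C(\lambda,\lambda')
 =\sum_{j=0}^w\frac{2j+1}{1-a}\,\mathcal L_j(\lambda)\mathcal L_j(\lambda')
\]
reproduces every polynomial of degree at most $w$, at every real $\lambda$, under
integration over $\lambda'\in[a,1]$. For $j\le w$ we have $|\mathcal L_j|\le1$ on
$[a,1]$, and \eqref{eq:chebyshev} gives $|\mathcal L_j|\le(1+4\sqrt a)^w\le2$ on
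$[0,a]$. So $|\mathcal C|\le4(w+1)^2$ on $[0,a]\times[a,1]$. On $[0,1]$, the
function $(1-e^{-y\lambda})/\lambda$ differs from its Taylor polynomial of degree
$w$ by at most $\sum_{j>w+1}2^j/j!\le2^{-3w}$. Thus, uniformly for
$0<\lambda\le a$,
\begin{equation}\label{eq:reproduce}
 \frac{1-e^{-y\lambda}}{\lambda}
 =\int_a^1\mathcal C(\lambda,\lambda')\bigl(1-e^{-y\lambda'}\bigr)
   \frac{d\lambda'}{\lambda'}+O(2^{-2w}).
\end{equation}
Define
\[
 \theta(u')=\int_{k/2}^\infty\mathcal C(e^{-u},e^{-u'})\,e^{-u}\rho(u)\,du
 \qquad(0\le u'\le k/2),
\]
and let $\theta=0$ elsewhere. This function does not depend on $y$. By
\eqref{eq:rho} and $e^{k/5}\ge w^4$,
\[
 |\theta|\le8(w+1)^2e^{-k/4}\le\tfrac12e^{-k/20}.
\]
Put $\lambda=e^{-u}$ in \eqref{eq:reproduce}, multiply by $e^{-u}\rho(u)$, and
integrate over $u>k/2$. Substituting the result in \eqref{eq:split} gives
\[
 \frac{P_0(\sigma)}{A\sigma^w}
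 =1+\int_{-k/2}^{k/2}\bigl(1-\exp(-ye^{-u})\bigr)
       \frac{-\rho(u)-\theta(u)}{A}\,du+O(2^{-2w}).
\]
The density $(-\rho-\theta)/A$ is nonnegative on $[-k/2,k/2]$ and has total mass
at most $2ke^{k/20}3^{-k}\le1$. Let $\nu$ be its image under $u\mapsto e^{-u}$,
with the missing mass placed at $0$. Since $e^{k/2}\le w^{11}$, the lemma holds
with $P=P_0/A$.
\end{proof}

\section{Realizing the mixture by random monotone DNFs}\label{sec:templates}

From now on $x\in\bits^m$. Add a dummy coordinate $x_0=1$, and put
\[
 \sigma=\sigma(x)=\frac2{m+1}\sum_{i=0}^mx_i\in(0,2],\qquad g(x)=P(\sigma(x)).
\]
Call $x$ \emph{typical} if $\sigma(x)\in\mathcal I$. Since
$\sigma-1=(1+\sum_{i=1}^m(2x_i-1))/(m+1)$, a direct computation and Hoeffding's
inequality give
\begin{equation}\label{eq:typical}
 \norm{\sigma-1}_2^2=\frac1{m+1},\qquad
 \Prb[x\text{ is not typical}]\le e^{-w^4/3}.
\end{equation}
In particular, atypical inputs contribute at most $2^{-w^3}$ to the $L^1$ or $L^2$
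norm of any function bounded by $2^{O(w)}$. This applies to $\Phi(\sigma)$, which
lies in $[0,2^{w+1}]$ everywhere and in $[1-o(1),2+o(1)]$ on typical inputs.

\begin{lemma}\label{lem:g}
The function $g$ satisfies \eqref{eq:g}, and $0\le g\le2.1$ on typical inputs.
\end{lemma}
\begin{proof}
The degree bound holds because $\sigma$ is affine in $x$. By
Lemma~\ref{lem:mixture}, $1-o(1)\le P\le2+o(1)$ on $\mathcal I$. Then
\eqref{eq:chebyshev} gives $|g|\le3(2w^2)^k\le2^w$ on all inputs, and the bounds
on $\E g$ follow. Differentiating \eqref{eq:Phi} and using $ye^{-y}\le1$ shows
that $|\Phi'|=O(w)$ on $\mathcal I$. Thus $|g-\Phi(1)|\le O(w)|\sigma-1|+2^{-w}$
on typical inputs, and \eqref{eq:typical} gives
$\Var(g)\le\norm{g-\Phi(1)}_2^2=O(w^2/m)$.
\end{proof}

We write $\EE$ for expectation over the random choices in a formula. A
\emph{random $\ell$-term} $T$ is the AND of $\ell$ coordinates drawn independently
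and uniformly from $\{0,\ldots,m\}$, much as in Talagrand's random
DNF~\cite{Tal96}. For every input $x$,
\begin{equation}\label{eq:term}
 \EE\,T(x)=(\sigma(x)/2)^\ell.
\end{equation}
Let $\cR$ be the family of subsets of $[m]$ of size at most $t$, and write
$x^R=\prod_{i\in R}x_i$. For $R\in\cR$, let $q_R$ be the probability that a random
$t$-term equals $x^R$. Set $\Delta=(m+1)^t\le2^{w/100}$. Because of the dummy
coordinate, every $R\in\cR$ can occur, including the empty set. Hence
\begin{equation}\label{eq:q}
 q_R\ge1/\Delta,\qquad|\cR|\le\Delta,\qquad\sum_{R\in\cR}q_Rx^R=(\sigma/2)^t.
\end{equation}

A \emph{template of type $R\in\cR$} is the AND of $x^R$ and a random
$(w-t)$-term. To form a \emph{template of type $*$}, draw $\lambda\sim\nu$ and then
a Poisson variable $Y$ of mean $\lambda2^W$. Take the OR of $Y$ independent random
$W$-terms, and AND it with an independent random $w$-term. Put
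$\cR^*=\cR\cup\{*\}$ and $q_*=1$.

\begin{lemma}\label{lem:templates}
For $R\in\cR^*$, let $D_R$ be a template of type $R$, and put
$\bar D_R(x)=\EE D_R(x)$. Then $D_R$ is a monotone DNF with at most
$w^{11}2^{10w}$ terms in expectation, and $\EE\norm{D_R}_1^2\le2\cdot4^{t-w}$.
Moreover,
\begin{equation}\label{eq:means}
 \bar D_R=2^{t-w}x^R\sigma^{w-t}\quad(R\in\cR),\qquad
 \sum_{R\in\cR^*}q_R\bar D_R=2^{-w}\Phi(\sigma).
\end{equation}
\end{lemma}
\begin{proof}
A template has one term or $Y$ terms, which gives the size bound. Every template
is bounded above by a random $(w-t)$-term $T$. We have $\norm T_1=2^{t-w+V}$, where
$V$ counts the draws that equal $0$ or repeat an earlier draw. Each draw does so
with conditional probability at most $w/(m+1)$. Hence
$\EE4^V\le(1+3w/(m+1))^w\le2$, which gives the second-moment bound.

The first identity in \eqref{eq:means} follows from \eqref{eq:term}. With
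\eqref{eq:q} it gives $\sum_{R\in\cR}q_R\bar D_R=2^{-w}\sigma^w$. For type $*$,
given $\lambda$, the number of $W$-terms satisfied by $x$ is Poisson with mean
$\lambda\sigma^W$. Therefore $\bar D_*=2^{-w}(\Phi(\sigma)-\sigma^w)$, and the
second identity follows.
\end{proof}

To switch a template on gradually, we use a continuous version of the binary
selectors of~\cite{FG26}. For $\alpha\in\R$, let $\Sel_\alpha(x)$ be the number
$\alpha2^m-\sum_{i=1}^m2^{i-1}(1-x_i)$, clipped to $[0,1]$.

\begin{lemma}\label{lem:selector}
The function $\Sel_\alpha$ is continuous in $\alpha$. It is identically $0$ for
$\alpha\le0$ and identically $1$ for $\alpha\ge1$. It takes a value outside
$\bits$ at no more than one input, and $\lfloor\Sel_\alpha\rfloor$ is a monotone
DNF with at most $m+1$ terms.
\end{lemma}
\begin{proof}
The sum in the definition takes each value $0,\ldots,2^m-1$ exactly once, which
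gives all claims but the last. Unless it is identically zero,
$\lfloor\Sel_\alpha\rfloor$ tests whether the binary number $\sum_i2^{i-1}x_i$ is
at least some $m$-bit threshold. Use one term consisting of the $1$-positions of
the threshold. For each $0$-position, use one further term consisting of that
position and all more significant $1$-positions.
\end{proof}

\section{Cancelling all low-order coefficients}\label{sec:calibration}

We sample a list of templates of each type and take the OR of a prefix of each
list. A fixed-point argument chooses the prefix lengths.

\begin{proof}[Proof of Theorem~\ref{thm:gate}]
By Lemma~\ref{lem:g}, it remains to construct the gates. Fix $p\in[1/(4B),1/B]$,
and set
\[
 M=p2^w\in[B/4,B],\qquad\delta=p\Delta^{-2}.
\]
For each $R\in\cR^*$, sample $M_R=\lceil2Mq_R\rceil$ templates
$D_{R,1},\ldots,D_{R,M_R}$ of type $R$, all independently. Since $Mq_R\ge1$, we have
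$M_R\le3Mq_R$. There are thus at most $6B$ templates in all.

\paragraph{The controls.}
Let $\mathcal B$ be the set of functions $v:\bits^m\to\R$ of degree at most $t$
with $\norm v_2\le\delta$. It is a closed ball in a finite-dimensional Euclidean
space. Every $v\in\mathcal B$ satisfies
$\norm v_\infty\le\sum_S|\wh v(S)|\le\sqrt\Delta\,\delta$. Expanding the characters
into monomials gives $v=\sum_{R\in\cR}v_Rx^R$ with
$|v_R|\le2^t\sqrt\Delta\,\delta$. Put $v_*=0$ and
\[
 u_R(v)=Mq_R+2^{w-t}v_R\qquad(R\in\cR^*).
\]
As $2^{w-t}|v_R|\le M\Delta^{-3/2}\le Mq_R$, we have $0\le u_R(v)\le M_R$. By
\eqref{eq:means},
\begin{equation}\label{eq:response}
 \sum_{R\in\cR^*}u_R(v)\bar D_R=p\,\Phi(\sigma)+v\,\sigma^{w-t}.
\end{equation}
Define
\[
 G_v=\max_{R,j}D_{R,j}\Sel_{u_R(v)-j+1},\qquad
 \Sigma_v=\sum_{R,j}D_{R,j}\Sel_{u_R(v)-j+1},\qquad
 Z=\sum_{R,j}D_{R,j}.
\]
In list $R$, the first $\lfloor u_R(v)\rfloor$ templates are fully on, at most one
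more is partly on, and the rest are off. The function $G_v$ takes values in
$[0,1]$ and depends continuously on $v$. At any input, at most $Z$ summands of
$\Sigma_v$ are nonzero, and each is at most $1$. Hence
\begin{equation}\label{eq:or-sum}
 G_v\le Z,\qquad0\le\Sigma_v-G_v\le\binom Z2.
\end{equation}

\paragraph{Fixing the random lists.}
By \eqref{eq:means}, $\EE Z\le3p\,\Phi(\sigma)$ at every input. Independence then
gives $\EE\binom Z2\le\frac12(3p\,\Phi(\sigma))^2$. Since
$\norm{\Phi(\sigma)}_2=O(1)$, the $L^1$ norm of $\binom Z2+pZ$ has expectation
$O(p^2)$.

Next fix $R\in\cR^*$ and $S\in\cR$, and put $X_j=\wh{D_{R,j}}(S)$. For every
$v\in\mathcal B$, the contribution of list $R$ to the coefficient at $S$ of
$\Sigma_v-\sum_{R'}u_{R'}(v)\bar D_{R'}$ has absolute value at most
\[
 \varepsilon_{R,S}=\max_{i\le M_R}\Bigl|\sum_{j\le i}(X_j-\EE X_j)\Bigr|
   +\Bigl(\sum_{j\le M_R}\norm{D_{R,j}}_1^2\Bigr)^{1/2}+|\EE X_1|.
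\]
The last two terms account for the template that is partly on. We have
$|X_j|\le\norm{D_{R,j}}_1$. Doob's $L^2$ maximal inequality and
Lemma~\ref{lem:templates} therefore give
\[
 \EE\,\varepsilon_{R,S}=O\bigl(\sqrt M\,2^{t-w}\bigr)=O\bigl(\Delta pB^{-1/2}\bigr).
\]
The sum over all pairs $(R,S)$ has expectation
$O(\Delta^3pB^{-1/2})=O(\delta\Delta^52^{-w/4})=o(\delta)$.

By Markov's inequality, with positive probability the norm of $\binom Z2+pZ$, the
sum of the $\varepsilon_{R,S}$, and the total number of terms are each at most
four times their expectation. Fix such lists. They contain at most
$24Bw^{11}2^{10w}$ terms, and by \eqref{eq:response} they satisfy
\begin{equation}\label{eq:good}
 \Bigl\|\binom Z2+pZ\Bigr\|_1=O(p^2),\qquad
 \sup_{v\in\mathcal B}
 \norm{\bigl(\Sigma_v-p\,\Phi(\sigma)-v\sigma^{w-t}\bigr)^{\le t}}_2=o(\delta).
\end{equation}

\paragraph{The fixed point.}
Let $\tilde g$ equal $g$ on typical inputs and $0$ elsewhere. Then
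$0\le\tilde g\le2.1$ by Lemma~\ref{lem:g}, and
$\norm{\tilde g-\Phi(\sigma)}_1=O(2^{-w})=O(p)$ by Lemma~\ref{lem:mixture} and
\eqref{eq:typical}. Define
\[
 \xi_v=(1-G_v)e^{p\tilde g}-1
      =\bigl(e^{p\tilde g}-1\bigr)-G_v-G_v\bigl(e^{p\tilde g}-1\bigr).
\]
Its values lie in $[-1,3p]$. On the right, the first bracket is
$p\tilde g+O(p^2)$ pointwise, and the last product lies between $0$ and $3pZ$.
Together with \eqref{eq:or-sum} and \eqref{eq:good}, this gives
\[
 \norm{\xi_v-\bigl(p\,\Phi(\sigma)-\Sigma_v\bigr)}_1=O(p^2)
\]
uniformly in $v$. Every function $\varphi$ satisfies
$\norm{\varphi^{\le t}}_2\le\sqrt\Delta\,\norm\varphi_1$, and
$\sqrt\Delta\,p^2=\delta\Delta^{5/2}p=o(\delta)$. The second bound in
\eqref{eq:good} now yields
\[
 \norm{\bigl(\xi_v+v\sigma^{w-t}\bigr)^{\le t}}_2=o(\delta).
\]
On typical inputs $|\sigma^{w-t}-1|=O(1/w)$, so \eqref{eq:typical} gives
\[
 \norm{v\sigma^{w-t}-v}_2\le O(\delta/w)+\sqrt\Delta\,\delta\,2^we^{-w^4/6}=o(\delta).
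\]
It follows that $\norm{v+\xi_v^{\le t}}_2=o(\delta)$ uniformly on $\mathcal B$.
For large $w$, the continuous map $v\mapsto v+\xi_v^{\le t}$ therefore sends
$\mathcal B$ into itself. By Brouwer's theorem it has a fixed point $v$. At this
point $\xi_v^{\le t}=0$, that is, $\xi_v$ is $t$-resilient.

\paragraph{The Boolean gate and its size.}
For this $v$, let
\[
 G=\lfloor G_v\rfloor
  =\bigvee_{R,j}\Bigl(D_{R,j}\wedge\lfloor\Sel_{u_R(v)-j+1}\rfloor\Bigr).
\]
By Lemma~\ref{lem:selector}, this is a monotone DNF with at most
$24(m+1)Bw^{11}2^{10w}\le2^{11w}$ terms. It differs from $G_v$ on at most
$\Delta+1$ inputs, one for each list. On every other typical input we have
$g=\tilde g\ge0$ and $1-G=e^{-pg}(1+\xi_v)$. The excluded inputs have measure at
most $e^{-w^4/3}+(\Delta+1)2^{-m}\le2^{-w^3}$. Thus $G$ is a $(p,g)$-gate.
\end{proof}

\end{document}
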